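# When Is Three All You Need? Exact Guarantees for Top-Two Stopping of LLM Answers

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive self-consistency samples answers from an LLM until one of them is far enough ahead. Huang, Ma and Zhou showed that the top two answer counts suffice asymptotically when the answer probabilities are known up to relabeling. They left open what can be guaranteed when the prior is wrong. We prove that two answers are the worst case. For every stopping boundary on the top two counts, the largest probability of falsely declaring a unique mode, over all answer distributions, equals the probability that a fair coin crosses the boundary. No correction for the number of answers $K$ is needed, and a Bayes factor of the top two counts is valid under any prior. For full-support priors, this rule is first-order optimal among all valid rules, uniformly in $K$. If an uncertain prior is instead trusted, no fixed number of top counts suffices. At sampling price $c$, the worst-case loss in Bayes risk is a factor $\Theta(\min\{\log\frac1c,\ \log K+\log\log\frac1c\})$.

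## 1 Introduction

Self-consistency improves the accuracy of a large language model (LLM) by sampling several reasoning paths and returning the most frequent final answer (Wang et al., 2023). Adaptive self-consistency (ASC) saves samples by stopping once the vote looks settled (Aggarwal et al., 2023). The underlying statistical task is to identify the mode of a distribution whose support is unknown and may be very large.

Huang et al. (2026a) gave this task a Bayesian formulation. They place a prior on the sorted answer probabilities and track an $L$-aggregated state, consisting of the sample size and the $L-1$ largest counts. For a known prior they prove that $L=3$ is asymptotically optimal, which they summarize as "three is all you need". In practice the prior is estimated from other questions. They observe that $L=3$ loses its optimality when the prior is uncertain, and they pose robustness to a biased prior as an open problem.

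The obstacle to robustness is selection. The leader is chosen by the data, and any of $K-1$ wrong answers could have a lucky run. The standard remedy is a union bound that replaces the error level $\delta$ by $\delta/(K-1)$ (Jain et al., 2022). For open-ended questions, $K$ is unknown and effectively infinite.

Our contributions are as follows.

- (i) **Exact Reduction to a Fair Coin.** For every stopping boundary on the top two counts, the worst-case error over all answer distributions equals the error on a fair coin (Theorem 2.2). The identity is non-asymptotic and allows $K=\infty$. A finite-horizon version holds for all exchangeable answer sequences.
- (ii) **Robust and Uniformly Optimal Bayesian Stopping.** Stopping when a Bayes factor of the top two counts reaches $1/\delta$ has error at most $\delta$, whatever prior is used (Corollary 3.1). For full-support priors, no valid rule is faster to first order as $\delta\to0$, even if it knows the true distribution. This holds uniformly over all distributions whose top two probabilities have ratio bounded away from one (Theorem 3.3).
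- (iii) **The Price of Aggregation under a Trusted Prior.** When performance is only averaged over an uncertain prior, we determine the worst-case cost of $L$-aggregation up to constants, for every fixed $L\ge3$ (Theorem 4.1). It is unbounded already for $K=L+1$.

So three is all you need when the guarantee must survive a wrong prior. In that case the stopping boundary can be calibrated as if there were only two answers.

### 1.1 Related Literature

Shah et al. (2020) and Jain et al. (2022) determined the optimal rate of prior-free mode identification for a fixed distribution as $\delta\to0$. The PPR-1v1 rule of Jain et al., applied to LLMs by Feng et al. (2025), carries the factor $K-1$. CITE (Ota et al., 2026) allows an unknown countable answer set. It certifies a target fixed in advance, and its upper and lower bounds do not match when the mode has small probability. ASC-D (Huang et al., 2026b) uses probability-vector feedback and again pays $K-1$. The anytime-valid leaderboards of Khosravi and Huo (2026) also correct for multiplicity.

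The closest precedent for Theorem 2.2 is rank verification at a *fixed* sample size. There, an unadjusted two-sided test of the winner against the runner-up is valid. This is due to Gutmann and Maymin (1987) for log-concave location families, and to Hung and Fithian (2019) for a class of exponential families that includes the multinomial. Sood (2025) treats correlated Gaussians. Spending $\delta$ across sample sizes makes such a test sequential, but at a price that grows with the sample size. Our theorem compares entire trajectories and has no such loss.

Reversing time is a classical route to the ballot theorem, and Manole and Ramdas (2023) use it to build confidence sequences. The idea that extra competitors compress the gaps between ranked particles appears for Brownian systems in Sarantsev (2019). We also use the mixture martingales of Robbins (1970) and a boundary of the type introduced by Lai (1988).

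### 1.2 Organization

Section 2 gives the model and the reduction to a fair coin. Section 3 applies it to Bayesian stopping with a possibly wrong prior. Section 4 treats a trusted prior. The proofs are in the appendices.

## 2 Exact Error of Top-Two Stopping

### 2.1 Model Formulation

An LLM answers a question with IID draws $X_1,X_2,\dots$ from a distribution $\pi$. The answers are $a_1,a_2,\dots$, with probabilities $p_1\ge p_2\ge\cdots$. Their number $K$ may be countably infinite.

**Observation Model.** Let $A_n\ge B_n$ be the two largest answer counts after $n$ samples, with missing counts equal to zero. If $A_n>B_n$, the answer with count $A_n$ is the *leader*. Otherwise time $n$ is a *tie*. The $3$-aggregated state of Huang et al. (2026a) is $(n,A_n,B_n)$.

**Stopping Rule.** A *boundary* is any function $g:\{1,2,\dots\}\to(0,\infty]$. A time $n\ge1$ is *certified* if
$$A_n-B_n\ \ge\ g(A_n+B_n).\tag{1}$$
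The *top-two rule* with boundary $g$ stops at the first certified time and returns the leader. The boundary is evaluated at $A_n+B_n$, which can be far smaller than $n$.

A rule *errs* if it stops and returns an answer that is not the unique mode. In particular, every stop is an error when $p_1=p_2$. A rule is *$\delta$-correct* if it errs with probability at most $\delta$ under every $\pi$.

**Example 2.1.** The boundary $g\equiv d$ stops when one answer is $d$ votes ahead. The Beta rule of Aggarwal et al. (2023) and PPR-1v1 are also top-two rules.

### 2.2 Reduction to a Fair Coin

Let $W_m$ be a simple symmetric random walk started at zero. Define
$$\alpha(g):=\mathbb P\big(\exists m\ge1:\ |W_m|\ge g(m)\big),$$
$$\alpha_j(g):=\mathbb P\big(\exists\, 1\le m\le 2j:\ |W_m|\ge g(m)\ \big|\ W_{2j}=0\big).$$

**Theorem 2.2 (Two Answers Are the Worst Case).** *Let $g$ be any boundary.*

- *(a) For every exchangeable sequence $X_1,\dots,X_N$ on a countable set,*
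$$\mathbb P(\text{a certified time is followed by a tie by time }N)\ \le\ \alpha_{\lfloor N/2\rfloor}(g)\ \le\ \alpha(g).$$
*For even $N$, the first inequality is an equality for a uniformly random ordering of $N/2$ copies each of two answers.*
- *(b) For IID sampling,*
$$\sup_\pi\ \mathbb P_\pi(\text{at some certified time the leader is not the unique mode})\ =\ \alpha(g).$$
*The worst-case error of the top-two rule also equals $\alpha(g)$. Both suprema are attained at $\pi=(\frac12,\frac12)$. If $\pi$ is required to have a unique mode, both lie in $[\alpha(g)/2,\ \alpha(g)]$.*

**Remark 2.3.** The proof reads the sample backwards. A wrong leader is eventually caught, so a false certificate is followed by a tie. Going backwards from the last tie, votes are deleted uniformly at random. The top two counts then move as they would with two answers, with one exception. When several answers share a count, deleting a vote from one of them may leave the top two counts unchanged. Such a blocked move would have widened the lead, so extra answers make a certificate less likely.

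**Remark 2.4.** Part (a) bounds the probability that stopping early changes the result of an $N$-sample vote. For $g\equiv d$, the reflection principle gives $\alpha_j(g)\le2\binom{2j}{j+d}/\binom{2j}{j}$. For example, with $N=40$, stopping at a lead of nine changes the result with probability below $3.4\%$, for any number of answers.

The theorem also gives an exact sense in which other counts are unnecessary. Consider a rule that stops when the sorted count vector enters a set $\mathcal S$, and then returns the leader. Call it *monotone* if $(a,b,\dots)\in\mathcal S$ implies $a>b$ and
$$(a+i,\,b-i,\,0,0,\dots)\in\mathcal S\qquad\text{for all }0\le i\le b.$$
That is, deleting the trailing answers and widening the lead never withdraws a certificate.

**Corollary 2.5 (Pathwise Dominance).** *For every monotone $\delta$-correct rule, there is a $\delta$-correct top-two rule that stops no later on every sample path.*

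The reduction depends on each sample being a single vote. ASC-D (Huang et al., 2026b) instead observes IID probability vectors $\theta_t$. For each pair $(i,j)$ it averages the wealth $\prod_{t\le n}(1+\lambda(\theta_{t,i}-\theta_{t,j}))$ over a finite grid of $\lambda\in[0,1)$. It returns the answer with the largest cumulative mass once that answer's averaged wealth against every rival reaches $(K-1)/\delta$.

**Proposition 2.6 (Failure for Soft Votes).** *Fix a grid containing some $\lambda\in(0,\frac12]$. If the threshold of ASC-D is replaced by any constant greater than one, its worst-case error tends to one as $K\to\infty$.*

## 3 Bayesian Stopping with a Misspecified Prior

### 3.1 Algorithm Design

Let $G$ be a probability measure on $[\frac12,1]$, interpreted as a prior for $p_1/(p_1+p_2)$. Define the Bayes factor
$$\mathrm{BF}_G(a,b):=\frac12\int\Big[(2\theta)^a(2-2\theta)^b+(2\theta)^b(2-2\theta)^a\Big]\,dG(\theta),$$
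with $0^0=1$. For $\delta\in(0,1)$, the rule returns the leader at time
$$n^G:=\inf\{n:\ \mathrm{BF}_G(A_n,B_n)\ge1/\delta\}.$$

**Corollary 3.1 (Validity under Every Prior).** *For every $G$, the rule $n^G$ is $\delta$-correct.*

For uniform $G$ we have $\mathrm{BF}_G(a,b)=2^{a+b}\,a!\,b!/(a+b+1)!$. The rule is then PPR-1v1 with the factor $K-1$ deleted.

The prior may also be fitted to earlier questions in any way. Mixing a fitted prior equally with the uniform prior gives full support. The mixture stops no later than either component run at level $\delta/2$.

**Remark 3.2.** A posterior threshold has no such guarantee. Suppose all candidates in a finite hyper-prior have at most $K$ answers and satisfy $p_1\ge\rho p_2>0$, where $\rho>1$. Consider an assignment of probabilities to answers in which the leader is not the mode. Swapping the two multiplies the likelihood by at least $\rho^{A_n-B_n}$. The posterior error is therefore at most $(K-1)\rho^{-(A_n-B_n)}$. On two-answer data, every $L\ge3$ gives this exact posterior. So the threshold rule stops almost surely on a fair coin, and its error tends to $1/2$ on nearly fair coins, however small $\delta$ is.

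### 3.2 Statistical Guarantees

For $\pi$ with $p_1>p_2>0$, let $T^\star(\pi,\delta)$ be the infimum of the expected sample size under $\pi$ over all *admissible* rules. A rule is admissible if its error is at most $\delta$ under every distribution that has a unique mode and the same support as $\pi$. It may be randomized, use the whole sample, and be designed with knowledge of $\pi$ and its labels.

**Theorem 3.3 (Uniform First-Order Optimality).** *Let $G$ have support $[\frac12,1]$. For every $\rho>1$,*
$$\lim_{\delta\to0}\ \sup_{\pi:\ p_1\ge\rho p_2>0}\ \frac{\mathbb E_\pi[n^G]}{T^\star(\pi,\delta)}=1.$$
*The supremum ranges over all finite and countably infinite answer sets.*

**Remark 3.4.** The supremum is inside the limit, so $K$ and $1/p_1$ may grow arbitrarily fast as $\delta\to0$. PPR-1v1 does not have this property. Since $\mathrm{BF}_G(A_n,B_n)\le2^n$, it needs at least $\log_2((K-1)/\delta)$ samples. When $p_1=0.9$, the rule $n^G$ needs $O(\log(1/\delta))$ samples in expectation for every $K$.

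## 4 The Price of Aggregation with a Trusted Prior

### 4.1 Problem Setup

We now drop the worst-case error requirement and adopt the uncertain-prior model of Huang et al. (2026a). The distribution $\pi$ is drawn from a known hyper-prior $\Pi$ on finitely many candidates. Each candidate has a unique mode and at most $K$ answers. A rule sees only which samples agree, takes at least one sample, and returns a sampled answer.

At price $c$ per sample, a rule with sample size $\tau$ has *risk*
$$\mathbb P(\text{error})+c\,\mathbb E[\tau].$$
Let $R^\star(\Pi,c)$ be the infimum of the risk under $\Pi$ over all rules. Let $R_L(\Pi,c)$ be the infimum over *$L$-aggregated rules*. These return a most frequent answer and decide when to stop from the $L$-aggregated states alone. We allow them to randomize and to remember all past aggregated states.

### 4.2 Performance Guarantees

**Theorem 4.1 (Price of Aggregation).** *Fix $L\ge3$. For all $K>L$ and all sufficiently small $c$,*
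$$\sup_\Pi\frac{R_L(\Pi,c)}{R^\star(\Pi,c)}=\Theta\Big(\min\Big\{\log\frac1c,\ \log K+\log\log\frac1c\Big\}\Big).$$
*The constants and the range of $c$ depend only on $L$. The upper bound is achieved by rules that use only the current state $(n,A_n,B_n)$.*

**Remark 4.2.** Raising $L$ from three to any other constant does not change the worst-case order. In the lower bound, the untracked counts reveal whether the question is easy or hard. Theorem 3.3 shows that such a signal has no first-order value once the rule must stay correct when the signal is misleading.

## 5 Conclusion

The worst-case error of any top-two stopping rule is determined by a single calculation for a fair coin. This removes the union bound from sequential mode identification. It also gives a Bayesian rule that is valid under any prior and, for full-support priors, optimal uniformly in the number of answers. With a trusted prior, the remaining counts are worth the logarithmic factor in Theorem 4.1.

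Several questions remain. (i) If exact ties are excluded, Theorem 2.2 determines the worst-case error only within a factor of two. (ii) Theorem 3.3 does not cover $p_1/p_2\to1$. (iii) All guarantees concern the modal answer, which need not be the true answer. We have not evaluated the rules experimentally.

## A Appendix: Proof of Main Results

### Proof of Theorem 2.2

Arrange $a$ heads and $b$ tails in uniformly random order. Let $h(a,b)$ be the probability that some prefix, of length $m\ge1$, has $|\text{heads}-\text{tails}|\ge g(m)$. Then $h$ is symmetric, $h(0,0)=0$, and $h(j,j)=\alpha_j(g)$.

For $a+b\ge1$, we have $h(a,b)=1$ if $|a-b|\ge g(a+b)$. Otherwise, conditioning on the last symbol gives
$$(a+b)\,h(a,b)=a\,h(a-1,b)+b\,h(a,b-1),\tag{2}$$
where a term with coefficient zero is omitted. The next lemma, like the other lemmas, is proved in Appendix B.

**Lemma A.1.** *For fixed $a+b$, $h(a,b)$ is nondecreasing in $|a-b|$. Moreover, $h(a-1,b)\le h(a,b)$ for $a>b$, and $h(a,a-1)=h(a,a)$ for $a\ge1$.*

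It follows that $\alpha_j(g)\le h(j+1,j)=\alpha_{j+1}(g)$. Also, $\alpha_j(g)$ is at most the average of $h(a,2j-a)$ over $a\sim\mathrm{Bin}(2j,\frac12)$. That average is the probability that $|W|$ reaches $g$ by time $2j$. Hence $\alpha_j(g)\le\alpha(g)$.

**Part (a).** Let $\mathcal G_n$ be generated by the counts of all answers at time $n$, together with $X_{n+1},\dots,X_N$. Then $\mathcal G_{n}\subseteq\mathcal G_{n-1}$. By exchangeability, given $\mathcal G_n$, the counts at time $n-1$ arise by deleting one of the $n$ votes uniformly at random.

Let $E_n$ be the event that some time $m\le n$ is certified. We claim that
$$\mathbb P(E_n\mid\mathcal G_n)\le h(A_n,B_n).\tag{3}$$
We use induction on $n$. The claim is trivial for $n=0$, and also on the event that $n$ is certified. Otherwise write $(a,b)=(A_n,B_n)$. By the induction hypothesis, the left side of (3) is at most
$$\bar h:=\mathbb E[h(A_{n-1},B_{n-1})\mid\mathcal G_n].$$
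There are three cases.

- **$a=b$.** The previous pair is $(a,a)$ or $(a,a-1)$. So $\bar h=h(a,a)$ by Lemma A.1.
- **$a>b$, and either $b=0$ or exactly one answer has count $b$.** The previous pair is $(a-1,b)$ with probability $a/n$, is $(a,b-1)$ with probability $b/n$, and is $(a,b)$ otherwise. So $\bar h=h(a,b)$ by (2).
- **$a>b\ge1$, and several answers have count $b$.** The previous pair is $(a-1,b)$ with probability $a/n$, and is $(a,b)$ otherwise. So $\bar h\le h(a,b)$ by Lemma A.1.

This proves (3).

Let $\sigma\in\{0,\dots,N\}$ be the last tie. The event in part (a) is $E_\sigma$, since a tie is never certified. The event $\{\sigma=n\}$ belongs to $\mathcal G_n$, and on it $A_n=B_n\le N/2$. Therefore
$$\mathbb P(E_\sigma)\le\sum_{n=0}^N\mathbb E\big[\mathbf 1\{\sigma=n\}\,h(A_n,A_n)\big]\le\alpha_{\lfloor N/2\rfloor}(g).$$
For two answers with $N/2$ votes each, $\sigma=N$ and equality holds by definition.

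**Part (b).** Let $x\ne y$ be answers with $\pi(y)\ge\pi(x)>0$. The count of $y$ minus the count of $x$ is a nondegenerate random walk with bounded steps and nonnegative drift. Almost surely it is nonnegative at arbitrarily large times, simultaneously for all such pairs.

Hence a leader that is not the unique mode eventually stops being the leader. Counts move by one vote at a time, so the first time this happens is a tie. Letting $N\to\infty$ in part (a) gives the upper bound $\alpha(g)$.

For $\pi=(\frac12,\frac12)$, we have $A_n+B_n=n$, and $(A_n-B_n)_n$ has the law of $(|W_n|)_n$. Every certificate is false, so both probabilities equal $\alpha(g)$.

Finally, take $\pi=(\frac12+\eta,\frac12-\eta)$ and let $\eta\downarrow0$. By continuity and symmetry, the probability of returning $a_2$ by a fixed time $m$ tends to half the probability that $|W|$ reaches $g$ by time $m$. Letting $m\to\infty$ gives the lower bound $\alpha(g)/2$. ∎

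### Proof of Corollaries 2.5 and 3.1

For Corollary 2.5, put
$$g(m):=\min\{a-b:\ a+b=m,\ (a,b,0,\dots)\in\mathcal S\},\qquad\min\emptyset=\infty.$$
By monotonicity, the top-two rule with this boundary stops no later than the given rule, and the two rules coincide on two-answer data. Applying $\delta$-correctness to the fair coin gives $\alpha(g)\le\delta$. Now apply Theorem 2.2.

For Corollary 3.1, let $x\ge y\ge0$ and $a\ge b\ge1$. Replacing $(a,b)$ by $(a+1,b-1)$ changes $x^ay^b+x^by^a$ by
$$(x-y)(x^ay^{b-1}-x^{b-1}y^a)\ge0.$$
Also $\mathrm{BF}_G(a,a)\le1$. So $n^G$ is a top-two rule for some boundary $g$. On a fair coin, $\mathrm{BF}_G(A_n,B_n)$ is a nonnegative martingale started at one. Ville's inequality gives $\alpha(g)\le\delta$, and Theorem 2.2 applies. ∎

### Proof of Theorem 3.3

**Poisson embedding.** Let $Y_j(t)$ be independent Poisson processes with rates $r_j=p_j/p_1$. Thus $r_1=1$ and $r_j\le1/\rho$ for $j\ge2$. The labels of successive arrivals are IID from $\pi$ and independent of the arrival times. A rule using $\tau$ samples therefore stops at a continuous time $T$ with $\mathbb E T=p_1\mathbb E\tau$. Write $T_G$ for this time under the rule $n^G$.

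Define
$$I(x,r):=x\log\frac xr-x+r\ \ge\ (\sqrt x-\sqrt r)^2 .$$
The Chernoff bound gives $\mathbb P(\mathrm{Poi}(sr)\ge sx)\le e^{-sI(x,r)}$ for $x\ge r$, and the same bound for the lower tail when $x\le r$. Stirling's formula gives, for integers $b\ge1$,
$$\mathbb P(\mathrm{Poi}(tr)=b)\ \ge\ e^{-tI(b/t,\,r)}/(e\sqrt b).\tag{4}$$
Put $f(x):=I(1,\frac{1+x}2)+I(x,\frac{1+x}2)$. This function is continuous and strictly decreasing on $[0,1]$, from $\log2$ to $0$.

Fix $\varepsilon\in(0,\frac12)$. Below, the positive constants $C,C'$ and the meaning of "$\delta$ small" depend only on $(\varepsilon,\rho,G)$.

**Lemma A.2.** *There are $\kappa\in(0,1-1/\rho)$, $\eta\in(0,\kappa/2)$ and $\gamma>0$, depending only on $(\varepsilon,\rho,G)$, such that:*

- *(i) $I(1+\kappa,r)\le(1+\varepsilon)I(1-\kappa,r)$ for all $r\in(0,1/\rho]$.*
- *(ii) For each $y\in[0,1-\kappa]$, the set of $\theta\in[\frac12,1)$ satisfying*
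$$(1-\eta)\log(2\theta)+(y+\eta)\log(2-2\theta)\ge f(y)/(1+\varepsilon)$$
*has $G$-measure at least $\gamma$.*

**Claim.** *Let $\delta$ be small and $t>0$. If an admissible rule satisfies $\mathbb P_\pi(E)\ge\varepsilon$, where $E:=\{T\le t,\ \text{output }a_1\}$, then $\mathbb ET_G\le(1+\varepsilon)^4t$.*

The claim implies the theorem. Indeed, for any $t<\mathbb ET_G/(1+\varepsilon)^4$, every admissible rule has $\mathbb P_\pi(T\le t)\le\varepsilon+\delta$. Hence
$$T^\star(\pi,\delta)\ \ge\ \frac{1-\varepsilon-\delta}{(1+\varepsilon)^4}\ \mathbb E_\pi[n^G].$$
Conversely, $n^G$ is admissible by Corollary 3.1. It stops almost surely by the law of large numbers, so the claim applied to $n^G$ itself shows that its mean is finite. Since $\varepsilon$ is arbitrary, the theorem follows. We prove the claim in three steps.

**Step 1: a lower bound on $t$.** For $b\ge1$, put $w_b:=\sum_{j\ge2}\mathbb P(Y_j(t)=b)$. These numbers are summable, because $\sum_bb\,w_b\le t/p_1$. Let $b^\star$ be the largest $b$ with $w_b\ge16/\varepsilon$, or zero if there is none. Set
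$$x:=\max\{r_2,\ b^\star/t\},\qquad v:=\frac{1+\min\{x,1\}}2 .$$
The number $x$ is the effective rate of the runner-up, allowing for luck among many competitors. Note that $\max\{\frac12,r_2\}\le v\le1$.

For $j\ge2$, let $Q_j$ be the law under which answers $1$ and $j$ both have rate $v$ and the other rates are unchanged. Raising the rate of $j$ slightly makes it the unique mode. By admissibility and continuity on the finite horizon $t$, we get $Q_j(E)\le\delta$.

Let $q$ be the mass function of $\mathrm{Poi}(vt)$, and put $\ell_j(k):=q(k)/\mathbb P(Y_j(t)=k)$. In this step write $Y_j=Y_j(t)$. The likelihood ratio of $Q_j$ on $[0,t]$ is $\ell_1(Y_1)\ell_j(Y_j)$. So for any probability weights $(\lambda_j)_{j\ge2}$,
$$\delta\ \ge\ \mathbb E\big[\mathbf 1_E\,\ell_1(Y_1)\,Z\big],\qquad Z:=\sum_{j\ge2}\lambda_j\ell_j(Y_j).\tag{5}$$

The variable $\log\ell_1(Y_1)$ has mean $-tI(1,v)$ and variance $t\log^2v\le t$. By Chebyshev's inequality, it is at least $-tI(1,v)-C\sqrt t$ with probability at least $1-\varepsilon/4$.

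We next show that $x<1$ and that, for suitable weights,
$$\mathbb P\big(\log Z\ge-tI(x,v)-C(1+\sqrt t)\big)\ \ge\ 1-\varepsilon/4.\tag{6}$$

- **If $x=r_2$,** take $\lambda_2=1$. Then $\log Z$ has mean $-tI(x,v)$ and variance $t\,r_2\log^2(v/r_2)\le t$. Chebyshev's inequality gives (6).
- **If $x=b^\star/t>r_2$,** take $\lambda_j=\mathbb P(Y_j=b^\star)/w_{b^\star}$. Each $\ell_j$ with $j\ge2$ is nondecreasing, because $v\ge r_j$. So the independent variables $\lambda_j\ell_j(Y_j)\mathbf 1\{Y_j\le b^\star\}$ lie in $[0,\,q(b^\star)/w_{b^\star}]$. Their sum is at most $Z$, has mean $F:=\sum_{k\le b^\star}q(k)$, and has variance at most $Fq(b^\star)/w_{b^\star}\le F^2/w_{b^\star}$. Hence
$$\mathbb P(Z<F/2)\le4/w_{b^\star}\le\varepsilon/4.$$
Suppose $x\ge1$. Then $v=1$, $\ell_1\equiv1$, and $F\ge\mathbb P(\mathrm{Poi}(t)\le\lceil t\rceil)\ge\frac12$. Now (5) gives $\delta\ge3\varepsilon/16$, which is false for small $\delta$. Thus $x<1$ and $b^\star<t$. Applying (4) to $F\ge q(b^\star)$ gives (6).

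With probability at least $\varepsilon/2$, the event $E$ and both likelihood bounds hold together. So (5) yields
$$\log(1/\delta)\le tf(x)+C(1+\sqrt t).$$
In particular $t\to\infty$ as $\delta\to0$, uniformly in $\pi$. Put $y:=\min\{x,1-\kappa\}$. Since $f(y)\ge f(x)$ and $f(y)\ge f(1-\kappa)>0$, for small $\delta$ we have
$$\log(1/\delta)\le(1+\varepsilon)\,t\,f(y).\tag{7}$$

**Step 2: the competitors after time $t$.** Let $b:=\lfloor xt\rfloor+1$ and $x':=b/t\in(x,x+1/t]$. Since $b>b^\star$, we have $w_b<16/\varepsilon$. By (4),
$$\sum_{j\ge2}e^{-tI(x',r_j)}\le e\sqrt b\,w_b\le C\sqrt t.\tag{8}$$
We show that, for all $s\ge(1+\varepsilon)^2t$ and $j\ge2$,
$$sI(y+\eta,r_j)\ \ge\ tI(x',r_j)+C's.\tag{9}$$

- **If $y=x$,** then $r_j\le x'\le y+\eta/2$ for small $\delta$. We use the identity
$$I(z,r)=I(x',r)+I(z,x')+(z-x')\log(x'/r)$$
with $z=y+\eta\le1$ and $r=r_j$. The last term is nonnegative, and $I(z,x')\ge\eta^2/16$. This gives (9).
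- **If $y=1-\kappa<x$,** then $r_j\le x'\le1+\kappa$ for small $\delta$. Lemma A.2(i) gives $tI(x',r_j)\le sI(y,r_j)/(1+\varepsilon)$. Also $I(y+\eta,r_j)\ge I(y,r_j)\ge I(1-\kappa,1/\rho)>0$. This gives (9).

By (8), (9) and the Chernoff bounds, for each such $s$ the following holds with probability at least $1-C\sqrt t\,e^{-C's}$, after adjusting the constants:
$$Y_1(s)\ge(1-\eta)s\quad\text{and}\quad\max_{j\ge2}Y_j(s)\le(y+\eta)s.\tag{10}$$

**Step 3: the Bayes factor.** On the event (10), Lemma A.2(ii) shows that the Bayes factor at time $s$ is at least
$$\frac\gamma2\exp\Big(\frac{s f(y)}{1+\varepsilon}\Big).$$
For $s\ge(1+\varepsilon)^3t$, inequality (7) makes this at least $\frac\gamma2\delta^{-(1+\varepsilon)}$, which exceeds $1/\delta$ for small $\delta$. Hence $\mathbb P(T_G>s)\le C\sqrt t\,e^{-C's}$ for all these $s$. Integrating over $s$ gives $\mathbb ET_G\le(1+\varepsilon)^4t$ for small $\delta$. ∎

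### Proof of Theorem 4.1

Write $\Lambda:=\log(1/c)$ and $\Gamma:=\min\{\Lambda,\log(K\Lambda)\}$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and the constant $C$ depend only on $L$.

**Upper bound.** Put
$$H:=(\sqrt{p_1}-\sqrt{p_2})^2,\qquad D:=(p_1-p_2)\log(p_1/p_2).$$
With $z=\log(p_1/p_2)$ we have $D/H=z\coth(z/4)$. Hence $4H\le D\le(4+z)H$.

Randomized rules are mixtures of deterministic ones, so it suffices to compete with an arbitrary deterministic rule. Let $\tau$ be its sample size and $r=r(\pi)$ its risk under $\pi$.

**Lemma A.3.** *We have $r\gtrsim\min\{1,c/H\}$. If $H\ge c$ and $p_2>0$, then also $r\gtrsim(c/D)\log(2+D/c)$.*

Let $\bar K:=\min\{K,\lceil10/c\rceil\}$. Define a prior-free rule $\tau_0$ that looks only at $n=1,2,4,\dots$. It stops when $n\ge1/c$ or
$$(\sqrt{A_n}-\sqrt{B_n})^2\ge\beta_n:=4\log\frac{\bar K}{cn}.$$
Its risk $r_0=r_0(\pi)$ is always at most $3$.

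**Lemma A.4.** *Suppose $H\ge c$, and put $n_0:=H^{-1}\log(\bar KH/c)$. Then $\mathbb E\tau_0^2\lesssim n_0^2$ and $\mathbb P(\text{error},\ \tau_0<1/c)\lesssim c/H$.*

Since $\mathbb P(\tau_0\ge1/c)\le c\,\mathbb E\tau_0$, it follows that $r_0\lesssim cn_0$ when $H\ge c$. Together with Lemma A.3, this gives $r_0\lesssim\Lambda r$ for every $\pi$. That proves the upper bound if $K>c^{-1/2}$, because then $\Gamma\asymp\Lambda$.

Now let $K\le c^{-1/2}$, so that $\Gamma\asymp\log(K\Lambda)$. We have $r_0\lesssim\Gamma r$ in each of the following cases.

- If $H<c$, then $r\gtrsim1$.
- If $H\ge c$ and $p_1\le4p_2$, then $D\asymp H$. The lemmas give $r_0\lesssim r\log K$.
- If $4<p_1/p_2\le K\Lambda^3$, then $H\ge p_1/4\ge\sqrt c/4$. So $r\gtrsim c\Lambda/D$ and $r_0\lesssim c\Lambda/H$, while $D/H\lesssim\Gamma$.

Call the remaining distributions *peaked*. They satisfy $1-p_1\le Kp_2\le\Lambda^{-3}$, so $H\asymp1$ and $n_0\lesssim\Lambda$. On them $\tau_0$ has error $\lesssim c+c^2\,\mathbb E\tau_0^2\lesssim c$.

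Let $m\le\infty$ be the time at which the competing rule stops when all samples agree. Modify $\tau_0$ to stop also when $A_n=n=m$, and call the result $\tau_1$. This rule uses only $(n,A_n,B_n)$. Whenever the new stop is used, the competing rule returns the same answer. So $\tau_1$ has risk at most $r_0+r$ for every $\pi$.

For peaked $\pi$ we need a better bound on the sample size. When all samples agree, $\tau_0$ stops at some time $m_0\lesssim\Lambda$. If the first $m_0$ samples agree, then $\tau_1=\min\{m,m_0\}\le\tau$. They fail to agree with probability at most $m_0\Lambda^{-3}\lesssim\Lambda^{-2}$. By Cauchy–Schwarz and $\mathbb E\tau_0^2\lesssim\Lambda^2$, this event contributes $O(1)$ to $\mathbb E\tau_1$. So $\tau_1$ has risk $\lesssim r+c\lesssim r$.

Thus $\tau_1$ has risk $\lesssim\Gamma r$ for every $\pi$. Averaging over $\Pi$ proves the upper bound.

**Lower bound.** We give two hyper-priors. Each puts mass $1/\Lambda$ on a hard distribution $\pi'$ and the rest on an easy distribution $\pi$.

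To bound $R^\star$, we first test which distribution is present. We then run, on fresh samples, a *race to $k$*, which returns the first answer to receive $k$ votes. The race uses at most $k/p_1$ samples in expectation. With $K_0$ answers, the binomial Chernoff bound and a union bound show that its error is at most
$$K_0\big[4p_1p_2/(p_1+p_2)^2\big]^k.$$

*First construction: ratio $\gtrsim\log\Lambda$ with $L+1$ answers.* Put $\epsilon:=\Lambda^{-1/2}$. Under $\pi$, the answers $a_2,\dots,a_{L-1}$ have mass $3\epsilon$ each, $a_L$ and $a_{L+1}$ have mass $\epsilon$ each, and $a_1$ has the rest. The distribution $\pi'$ lives on $a_1,\dots,a_L$. Its mode is $a_2$, with mass $2/(L+1)$, and its other answers have mass $1/(L+1)$.

Take $\lceil\Lambda^{3/4}\rceil$ samples. If $L+1$ distinct answers appear, race to $\lceil C\Lambda/\log\Lambda\rceil$. Otherwise race to $\lceil C\Lambda\rceil$. The first option is impossible under $\pi'$. The second has probability at most $(L+1)e^{-\Lambda^{1/4}}$ under $\pi$. The error is at most $c$ for large $C$, so $R^\star\lesssim c\Lambda/\log\Lambda$.

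Let $E$ be the event that both of the following hold at all times $n\ge1$:

- $a_1$ has a strict majority of the votes.
- $a_L$ and $a_{L+1}$ together have no more votes than any of $a_2,\dots,a_{L-1}$.

Under $\pi$, the first condition has probability tending to one as $c\to0$. The second concerns only the subsequence of votes other than $a_1$, whose law does not depend on $\epsilon$. It has positive probability, because each of the count differences has positive drift and can be given any finite head start. Hence $\mathbb P_\pi(E)\ge2\zeta$ for some $\zeta=\zeta(L)>0$.

On $E$, merging $a_{L+1}$ into $a_L$ changes neither the leader nor any $L$-aggregated state. Put $n^\star:=\lfloor\Lambda/(2\log(L+1))\rfloor$ and consider an $L$-aggregated rule.

If $\mathbb P_\pi(\tau>n^\star)\ge\zeta$, its risk is $\gtrsim c\Lambda$. Otherwise, on the merged sample, it returns $a_1$ by time $n^\star$ with probability at least $\zeta$. Every sequence of length $n^\star$ on $a_1,\dots,a_L$ has $\pi'$-probability at least $(L+1)^{-n^\star}\ge\sqrt c$. So the rule errs under $\pi'$ with probability at least $\zeta\sqrt c$, and its risk is $\gtrsim\sqrt c/\Lambda\gtrsim c\Lambda$. Hence $R_L/R^\star\gtrsim\log\Lambda$.

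*Second construction.* The first construction suffices if $K<\Lambda^{100}$. Otherwise put
$$s:=\lfloor\min\{K,1/c\}^{1/40}\rfloor,\qquad\epsilon:=s^{-10}.$$
Then $s\ge\Lambda^2$, $\log s\asymp\Gamma$ and $\epsilon\ge c^{1/4}$. For $k\in\{17,18\}$, let $\pi^{(k)}$ have:

- a mode of mass $\epsilon$;
- $s^{16}$ *decoy* answers that share mass $\frac12$ equally;
- $s^k$ *minor* answers that share mass $\frac12-\epsilon$ equally.

Take $\pi=\pi^{(18)}$. Let $\pi'$ give mass $2\epsilon$ to a new answer, which is its mode, and equal $(1-2\epsilon)\pi^{(17)}$ elsewhere. Both have at most $\min\{K,1/c\}$ answers.

Take $s^{10}$ samples and count the answers seen at least twice. The mean is $(s^4+s^2)/8+O(1)$ under $\pi$ and $(s^4+s^3)/8+O(1)$ under $\pi'$. The count is a sum of increasing indicator functions of separate multinomial counts. Such sums obey the Chernoff bounds for independent indicators, by negative association (Dubhashi and Ranjan, 1998). A threshold test therefore identifies the distribution with error $e^{-\Omega(s^2)}\le c$.

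Race to $\lceil C\Lambda/\log s\rceil$ if the test says $\pi$, and to $\lceil C\Lambda\rceil$ otherwise. This gives
$$R^\star\lesssim\frac{c\Lambda}{\epsilon\log s}.$$

Now put $n^\star:=\lfloor\Lambda/(12\epsilon)\rfloor$ and $n':=\lceil s^{33/4}\rceil$. Merging the minor answers of $\pi$ in blocks of $s$ turns a sample from $\pi$ into a sample from $\pi^{(17)}$. As $c\to0$, each of the following holds with probability tending to one.

- By time $n'$, at least $L-1$ decoys have appeared twice. Their expected number is of order $\sqrt s$, and the same Chernoff bound applies.
- By time $n'$, no merged minor answer has appeared twice. The expected number that have is $O(s^{-1/2})$.
- By time $n^\star$, no merged minor answer has appeared three times. The expected number that have is $O(\Lambda^3s^{-4})$.

On these events, the two samples have the same $L$-aggregated states up to time $n^\star$.

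Consider an $L$-aggregated rule. If $\mathbb P_\pi(\tau>n^\star)\ge\frac12$, its risk is $\gtrsim c\Lambda/\epsilon$. Otherwise it stops by time $n^\star$ under $\pi^{(17)}$ with probability at least $\frac13$. Under $\pi'$, the mode is absent from the first $n^\star$ samples with probability $(1-2\epsilon)^{n^\star}\ge c^{1/4}$. Given this event, those samples are IID from $\pi^{(17)}$, and any stop by time $n^\star$ is an error. The risk is then $\gtrsim c^{1/4}/\Lambda\gtrsim c\Lambda/\epsilon$. Hence $R_L/R^\star\gtrsim\log s\asymp\Gamma$. ∎

## B Appendix: Proof of Auxiliary Results

**Proof of Lemma A.1.** Write $h_m(d)$ for $h(a,b)$ when $a+b=m$ and $|a-b|=d$. We prove $h_m(d)\le h_m(d+2)$ for $d+2\le m$, by induction on $m$.

If $d+2\ge g(m)$, the right side is one. Otherwise (2) applies to both sides. It expresses $h_m(d)$ as an average of $h_{m-1}(|d-1|)$ and $h_{m-1}(d+1)$. It expresses $h_m(d+2)$ as an average of $h_{m-1}(d+1)$ and, if defined, $h_{m-1}(d+3)$. By induction,
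$$h_m(d)\le h_{m-1}(d+1)\le h_m(d+2).$$

For $a>b$, either $h(a,b)=1$, or (2) makes $h(a,b)$ an average of $h(a-1,b)$ and, if $b\ge1$, the value $h(a,b-1)\ge h(a-1,b)$. Finally, (2) always applies when $a=b\ge1$, because $g>0$. Symmetry then gives $h(a,a)=h(a,a-1)$. ∎

**Proof of Lemma A.2.** Since $\partial_xI(x,r)=\log(x/r)$, for $\kappa\le\frac12$ we have
$$|I(1\pm\kappa,r)-I(1,r)|\le\kappa\,(1+\log(1/r)).$$
The ratio $I(1,r)/(1+\log(1/r))$ is continuous and positive on $(0,1/\rho]$ and tends to one at zero. It is therefore bounded below by a positive constant, and (i) holds for small $\kappa$.

For (ii), the left side is maximized at $\theta_y=(1-\eta)/(1+y)\in[\frac12,1-\eta]$. The maximum is
$$I\Big(1-\eta,\frac{1+y}2\Big)+I\Big(y+\eta,\frac{1+y}2\Big).$$
As $\eta\to0$, this tends to $f(y)\ge f(1-\kappa)>0$ uniformly in $y$. Fix $\eta$ so that it is at least $f(y)/(1+\varepsilon/2)$ for all $y$. By uniform continuity, the required inequality holds on $[\theta_y,\theta_y+\xi]$ for some $\xi\in(0,\eta/2)$ independent of $y$. Since $G$ has full support, all such intervals have $G$-measure at least some $\gamma>0$. ∎

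**Proof of Lemma A.3.** We may assume $\mathbb E\tau<\infty$. Let $e_\pi$ be the error probability.

Suppose $p_2>0$, and swap the probabilities of $a_1$ and $a_2$. By Wald's identity, the KL divergence between the stopped experiments is $D\,\mathbb E\tau$. The rule does not see labels, so after the swap it returns $a_1$ with probability at most $e_\pi$. The Bretagnolle–Huber (1979) inequality $P(E^c)+Q(E)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ gives $e_\pi\ge\frac14e^{-D\mathbb E\tau}$.

Put $x=D/c$ and $u=c\,\mathbb E\tau$, so that $r\ge\frac14e^{-xu}+u$. If $x\le1$, this is at least $\frac14$. If $x>1$, then either $u\ge\log(2+x)/(2x)$ or $r\ge\frac14(2+x)^{-1/2}$. In both cases $r\gtrsim\log(2+x)/x$. This proves the second assertion. It also proves the first when $p_1\le4p_2$, since then $D\asymp H$.

If $p_1>4p_2$, then $H\ge p_1/4$. A correct output requires seeing $a_1$, so $1-e_\pi\le p_1\mathbb E\tau$. Hence $r\ge\frac12\min\{1,c/p_1\}\gtrsim\min\{1,c/H\}$. ∎

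**Proof of Lemma A.4.** Put $p':=\max\{p_2,p_1/4\}$ and $H':=(\sqrt{p_1}-\sqrt{p'})^2\ge H/4$. Merge the answers other than $a_1$ into groups of mass at most $p'$, until no two groups can be merged. At most one group then has mass at most $p'/2$. Since $p_1\ge H\ge c$, there are at most $\bar K$ counts to consider, including that of $a_1$.

For a binomial count $Y$ with mean $\mu$, the Chernoff bound shows that $\sqrt Y-\sqrt\mu\ge u$ and $\sqrt Y-\sqrt\mu\le-u$ each have probability at most $e^{-u^2}$. Call a deviation *adverse* if it is downward for $a_1$ or upward for a group.

A wrong stop at $n<1/c$ requires an adverse deviation of at least $(\sqrt{\beta_n}+\sqrt{nH'})/2$. This has probability at most
$$\bar Ke^{-\beta_n/4-nH'/4}=cn\,e^{-nH'/4}.$$
The sum over powers of two is $\lesssim c/H$.

Now let $n\ge128n_0$ be a power of two with $n<1/c$. Then $n\ge1/H$, so $nH'\ge4\beta_n$. The rule has stopped by time $n$ unless some adverse deviation is at least $\sqrt{nH'}/4$. Hence
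$$\mathbb P(\tau_0>n)\le\bar Ke^{-nH/64}\le e^{-nH/128}.$$
For powers of two $n\ge1/c$ the left side is zero. Summing gives $\mathbb E\tau_0^2\lesssim n_0^2$. ∎

**Proof of Proposition 2.6.** Fix $K$, put $\epsilon_i=\eta^i$ for $2\le i\le K$, and let $\eta\to0$. With probability $\epsilon_i$, let the observation be the unit vector $\mathbf e_i$. Otherwise let it be the probability vector $u$ with $u_i=u_1-2\epsilon_i$ for all $i\ge2$. For small $\eta$, answer $1$ has the strictly largest mean.

For $2\le i\le K-1$, put $n_i=\lfloor1/\epsilon_i\rfloor$, and let $R_i$ count the occurrences of $\mathbf e_i$ by time $n_i$. The $R_i$ converge jointly to independent $\mathrm{Poi}(1)$ variables. Consider the wealth of answer $i$ at time $n_i$, at the given $\lambda$.

- Against $j=1$ or $j>i$, it is at least $(1+\lambda)^{R_i}(e^{-2\lambda}-o(1))$ with probability tending to one, because no $\mathbf e_j$ has yet occurred.
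- Against $2\le j<i$, its logarithm is $(\epsilon_j/\epsilon_i)\big(2\lambda+\log(1-\lambda)+o_{\mathbb P}(1)\big)$. This tends to infinity, since $2\lambda+\log(1-\lambda)>0$.

Wealth above one against every rival implies the largest cumulative mass, because $1+z\le e^z$. So there is an $R$, depending only on the grid and the threshold, such that $R_i\ge R$ forces a stop by time $n_i$, outside an event of vanishing probability.

Up to time $n_{K-1}$, the averaged wealth of answer $1$ against answer $K$ is at most $(1+2\epsilon_K)^{n_{K-1}}\to1$. For small $\eta$, every stop by that time is therefore an error. The worst-case error is at least $1-\mathbb P(\mathrm{Poi}(1)<R)^{K-2}$, which tends to one as $K\to\infty$. ∎
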